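# BACKFITTING WITH SMOOTHING PARAMETERS CHOSEN BY MARGINAL LIKELIHOOD: CONVERGENCE AND THE COST OF CONCURVITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the backfitting algorithm in which each step fits one component, together with all unpenalized terms, and chooses its smoothing parameter by marginal likelihood at a fixed working variance. For every design and almost every data vector, the algorithm converges geometrically from every starting value. With Mallows' criterion instead, convergence can fail on an open set of data. For Gaussian errors, and a working variance at least as large as the true one and of the same order, we bound the error of every fixed point. With cubic splines and a fixed number of covariates whose joint density is bounded above and below, every limit attains the minimax rate for any Hölder order up to two. On designs with concurvity constant at least $\gamma$, the worst mean squared error for two components of bounded roughness has order $\min\{n^{-1/2},\gamma^{-3/5}n^{-4/5}\}$. A suitable lower limit on the smoothing parameters restores the rate $n^{-4/5}$ on every design.

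*Mathematics subject classification*: 62G08, 65D10, 90C26.

*Keywords and phrases*: Additive model, adaptive backfitting, concurvity, marginal likelihood, minimax rate, partial spline.

## 1. Introduction

Suppose that we observe

$$y(i)=\sum_{j=1}^m g_j(x_{ij})+e(i),\qquad i=1,\dots,n, \tag{1.1}$$

and estimate the functions $g_j$ by penalized least squares. Backfitting does this by smoothing the partial residuals against each covariate in turn. Buja, Hastie and Tibshirani (1989) and Ansley and Kohn (1994) studied its convergence when the smoothing parameters are given.

In applications they are not given. For one component the marginal likelihood of the smoothing parameter can be evaluated in $O(n)$ operations (Wecker and Ansley, 1983), so it is natural to let each step choose its own parameter. Selection inside the loop is used by Breiman and Friedman (1985), in the BRUTO algorithm of Hastie and Tibshirani (1990), and, with marginal likelihood, by Rigby and Stasinopoulos (2014). The steps are then nonlinear and can be discontinuous, and there can be several fixed points. We ask whether such an iteration converges, and how good its limit is.

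This paper answers both questions for marginal likelihood, when the unpenalized terms are refitted at every step and the working variance is held fixed. Theorem 2.1 proves convergence for almost all data, with no condition on the design. For Gaussian errors, and a working variance no smaller than the true one, Theorems 3.1 and 4.1 bound the error of all fixed points at once. Theorems 3.2 and 4.2 apply these bounds to cubic splines. On regular random designs no fixed point has a suboptimal rate. Under concurvity the rate can fall from $n^{-4/5}$ to $n^{-1/2}$, but no further, and we find the rates in between.

The algorithm is coordinate descent on a nonconvex criterion. This is a form of the variational interpretation of backfitting in Wang, Sarkar, Carbonetto and Stephens (2020), and the way we write marginal likelihood as a penalty follows Wipf and Nagarajan (2008). Descent does not imply convergence (Powell, 1973). The usual remedies require generalized convexity or unique block minimizers (Tseng, 2001), or add a proximal term to each step (Attouch, Bolte and Svaiter, 2013). We instead take from Ansley and Kohn (1994) the idea of treating the residual as a variable in its own right. In a limiting cycle, one residual determines the data up to finitely many possibilities, and this confines cycling to a null set.

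Existing guarantees for estimated smoothing parameters, such as those of Li (1986), Kneip (1994), Arlot and Bach (2009), Rousseau and Szabó (2017) and Brown, Mukherjee and Weinstein (2018), concern the global optimum of a criterion. The closest results that we know on local optima are for sparse linear models. Loh and Wainwright (2015) control all stationary points when the curvature of the loss dominates the concavity of the penalty, a condition we do not need. Zhang, Wainwright and Jordan (2017) show that separable penalties can have local minima with error of order $n^{-1/2}$ on nearly collinear designs. Our lower bound uses the same mechanism of cancelling components.

## 2. Convergence

Let $N\subset\mathbb R^n$ be the space spanned by the unpenalized terms and put $V=N^\perp$. Every step refits the part of the data in $N$ exactly, so we project all vectors onto $V$ and keep the same names for them. Write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm.

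Component $j$ is described by a nonzero positive semidefinite operator $K_j$ on $V$, with range $V_j$. The roughness of $h\in V_j$ is $\|h\|_j^2=\langle h,K_j^{-1}h\rangle$, the inverse being taken on $V_j$. No relation between $K_1,\dots,K_m$ is assumed. For $f=(f_1,\dots,f_m)\in\prod_jV_j$ we write $f_+=\sum_jf_j$. Define

$$S_j(\lambda)=\lambda K_j(I+\lambda K_j)^{-1},\qquad \ell_j(\lambda)=\log\det(I+\lambda K_j),$$

$$d_j(\lambda)=\operatorname{tr}S_j(\lambda),\qquad v_j(\lambda)=\operatorname{tr}S_j(\lambda)^2 .$$

The function $\ell_j$ is increasing, unbounded, strictly concave and subadditive. Also $\lambda\ell_j'(\lambda)=d_j(\lambda)$ and $\ell_j\ge d_j+v_j/2$. Below, $c$ and $C$ are positive constants that may change from line to line.

EXAMPLE 2.1. Additive cubic splines. Let $x_{ij}\in[0,1]$, and let $N$ be spanned by the constant and the $m$ covariates. Take $\|h\|_j^2$ to be the least value of $\int_0^1(g'')^2$ among functions whose vector $\{g(x_{ij})\}_i$ projects to $h$. We show in the appendix that, on every design, the ordered eigenvalues $\kappa_{j1}\ge\kappa_{j2}\ge\cdots$ of $K_j$ satisfy

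$$\kappa_{ji}\le Cni^{-4},\qquad\text{so that}\quad \operatorname{tr}K_j\le Cn,\quad \ell_j(\lambda)\le C(n\lambda)^{1/4}. \tag{2.1}$$

The same holds for penalized regression splines, where $g$ is restricted to a spline space containing the linear functions.

Fix a working variance $\tau^2>0$ and lower limits $a_j\ge0$. The usual choice is $a_j=0$. The step for component $j$ forms $z=y-\sum_{l\ne j}f_l$, takes any global minimizer $\lambda_j$ over $[a_j,\infty)$ of

$$M_j(\lambda;z)=\langle z,(I+\lambda K_j)^{-1}z\rangle+\tau^2\ell_j(\lambda), \tag{2.2}$$

and replaces $f_j$ by $S_j(\lambda_j)z$. Thus $\lambda_j$ maximizes the likelihood of the model $z\sim\mathcal N\{0,\tau^2(I+\lambda K_j)\}$. The components are visited cyclically.

Let $T_j(z)$ be the set of possible new values of $f_j$. We call $f$ a *fixed point* if $f_j\in T_j(r+f_j)$ for all $j$, where $r=y-f_+$. With the conventions $0/0=0$ and $b/0=\infty$ for $b>0$, put

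$$p_j(h)=\min_{\lambda\ge a_j}\Big\{\frac{\|h\|_j^2}{\lambda}+\tau^2\ell_j(\lambda)\Big\},\qquad Q(f)=|y-f_+|^2+\sum_jp_j(f_j). \tag{2.3}$$

The minimum is attained only at $\lambda_j(h)$, the larger of $a_j$ and the root of $\tau^2\lambda d_j(\lambda)=\|h\|_j^2$. Both $\lambda_j(h)$ and $p_j(h)$ are continuous, and $p_j(h)\to\infty$ as $|h|\to\infty$.

Define $\Phi_j^0(r)=a_jK_jr$. On the open set $0<\langle r,K_jr\rangle<\tau^2\ell_j'(a_j)$ define $\Phi_j^1(r)=\lambda K_jr$, where $\lambda$ is the unique root of $\tau^2\ell_j'(\lambda)=\langle r,K_jr\rangle$ above $a_j$. These maps are smooth. They are also semialgebraic, because $\ell_j'$ is rational. Let $G_j$ be the union of their graphs.

LEMMA 2.1.

(i) *$T_j(z)$ is the set of minimizers of $|z-h|^2+p_j(h)$ over $V_j$, and the parameter that gives $h$ is $\lambda=\lambda_j(h)$. With $r=z-h$,*

$$h=\lambda K_jr,\qquad \langle r,K_jr\rangle\le\tau^2\ell_j'(\lambda),\quad\text{with equality if }\lambda>a_j. \tag{2.4}$$

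*In particular $(r,h)\in G_j$.*

(ii) *For each $r$ there are at most two $h$ with $(r,h)\in G_j$. For each $z$ there are finitely many $(r,h)\in G_j$ with $r+h=z$.*

(iii) *$T_j(z)$ is a single point for almost every $z$.*

PROOF. The minimum of $|z-h|^2+\|h\|_j^2/\lambda$ over $h$ is $\langle z,(I+\lambda K_j)^{-1}z\rangle$, attained only at $S_j(\lambda)z$. Interchanging the minimizations over $h$ and $\lambda$ gives the first assertion. The derivative of (2.2) is $\tau^2\ell_j'(\lambda)-\langle r,K_jr\rangle$, where $r=(I+\lambda K_j)^{-1}z$, and this gives (2.4).

The derivative is rational in $\lambda$, and is not identically zero because $M_j\to\infty$. It therefore has finitely many zeros, which proves (ii).

The function $\min_h\{|z-h|^2+p_j(h)\}-|z|^2$ is finite and concave in $z$, and $-2h$ is a supergradient for each $h\in T_j(z)$. It is differentiable almost everywhere, which proves (iii). ∎

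LEMMA 2.2. *Let $R\subset V\times V$ be semialgebraic, and suppose that $\{y:(z,y)\in R\}$ is finite for each $z$. If $Z$ is a null set, so is $R(Z)=\{y:(z,y)\in R\text{ for some }z\in Z\}$.*

PROOF. By $C^1$ cell decomposition (van den Dries, 1998, Chapter 7), $R$ is a finite union of graphs of $C^1$ maps defined on submanifolds of $V$. A map defined on an open set takes null sets to null sets. A map defined on a manifold of lower dimension has null image. ∎

THEOREM 2.1. *Fix $K_1,\dots,K_m$, $\tau$ and $a_1,\dots,a_m$. For $y$ outside a set of Lebesgue measure zero, the following hold.*

(i) *There are finitely many fixed points.*

(ii) *From every starting value, and however ties are broken, the components converge to a fixed point and the smoothing parameters converge.*

(iii) *The components converge geometrically.*

PROOF. Let $Z_j$ consist of the points where $T_j$ is not single valued, together with the critical values of the maps $r\mapsto r+\Phi_j^\epsilon(r)$, $\epsilon=0,1$. It is null, by Lemma 2.1 and Sard's theorem.

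Let $R_1$ be the set of $(z,y)$ for which there are $r_0,\dots,r_m$ and $h_i,h_i^*$, $i=1,\dots,m$, such that

$$\begin{gathered}(r_{i-1},h_i)\in G_i,\qquad (r_i,h_i^*)\in G_i,\qquad r_{i-1}+h_i=r_i+h_i^*,\\ z=r_0+h_1,\qquad y=r_0+h_1+\dots+h_m .\end{gathered} \tag{2.5}$$

This set is semialgebraic. By Lemma 2.1(ii), $z$ leaves finitely many choices for $(r_0,h_1)$ and $(r_1,h_1^*)$. Then $r_1$ leaves finitely many for $h_2$, the sum $r_1+h_2$ leaves finitely many for $(r_2,h_2^*)$, and so on. Hence each $z$ gives finitely many $y$, and $R_1(Z_1)$ is null. Define $R_j$ in the same way, beginning the cycle at component $j$.

Consider also the $2^m$ maps

$$r\mapsto r+\sum_j\Phi_j^{\epsilon_j}(r),\qquad \epsilon_j\in\{0,1\}. \tag{2.6}$$

We exclude the sets $R_j(Z_j)$, the critical values of the maps (2.6), and the images under these maps of the quadrics $\langle r,K_jr\rangle=\tau^2\ell_j'(a_j)$. All these sets are null.

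A remaining $y$ has a discrete semialgebraic, and hence finite, preimage under each map (2.6). The residual of a fixed point belongs to one of these preimages, so (i) follows from Lemma 2.1(ii).

By Lemma 2.1(i), $Q$ does not increase. The iterates are therefore bounded, and $Q$ tends to a limit. Suppose that the step lengths do not tend to zero, say for component 1. Choose a subsequence of cycles in which the first step stays bounded away from zero and all $m+1$ successive states converge. Let $h_i$ and $h_i^*$ be the limits of component $i$ before and after its update, and let $r_0,\dots,r_m$ be the limiting residuals.

By continuity $h_i^*\in T_i(r_i+h_i^*)$. Since $Q$ has the same value at all the limiting states, $h_i$ belongs to this set too. Thus (2.5) holds, and $z\in Z_1$ because $h_1\ne h_1^*$. This puts $y$ in an excluded set.

So the steps tend to zero, and by continuity every limit point is a fixed point. A bounded sequence with vanishing steps and finitely many limit points converges. The parameters converge because $\lambda_j(h)$ is continuous. This proves (ii). Part (iii) is proved in the appendix. ∎

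The theorem also holds for an estimated $\tau$ that is rounded to a countable set. The constants in (iii) depend on the data and the trajectory, and we claim no bound on the number of cycles that is uniform in $n$.

EXAMPLE 2.2. The null set is needed. Take $\tau=1$, $a_j=0$ and $K_1=K_2=K_3=\operatorname{diag}(\kappa,1)$, with $\kappa$ large. For $z=(0,\zeta)$, the derivative of (2.2) at zero is positive when $\zeta^2\le\kappa$. Zero is the global minimizer for small $\zeta$, but $\lambda=1$ is better when $\zeta^2=\kappa$. At the largest $\zeta$ for which zero is a global minimizer, $T_j(z)$ therefore contains two points $h$ and $h^*$. Let $y=z+h+h^*$ and start with $f_2=h$, $f_3=h^*$. If successive steps choose $h,h^*,h,\dots$, every partial residual equals $z$ and every component oscillates.

EXAMPLE 2.3. Mallows' criterion. Replace (2.2) by $|z-S_j(\lambda)z|^2+2d_j(\lambda)$, minimized over $0\le\lambda\le\infty$. There is a model with $m=2$ and $V=\mathbb R^3$ that has no fixed point for any $y$ in a nonempty open set. For such data the iteration converges from no starting value. The construction is in the appendix.

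## 3. Nondegenerate Case

We turn to the accuracy of the fixed points.

ASSUMPTION 3.1. $y=\mu+e$, where $\mu\in V$ is arbitrary, $e\sim\mathcal N(0,\sigma^2I)$ on $V$, and $\tau\ge\sigma>0$.

The squared error of the full vector of fitted values is $|f_+-\mu|^2$ plus a $\sigma^2\chi^2_{\dim N}$ variable from the unpenalized terms, which we omit. Fix $0<\delta<1$ and put

$$H=m(1+\log n)+\log(1/\delta),\qquad w_j(\lambda)=-9\log\det\{I-S_j(\lambda)/9\}.$$

The function $w_j(\lambda)=9\{\ell_j(\lambda)-\ell_j(8\lambda/9)\}$ is increasing and concave, vanishes at zero, and is at most $d_j+v_j/9$.

LEMMA 3.1. *There is an event $\mathcal A$ of probability at least $1-\delta$ on which, for all $h_j\in V_j$, $\nu_j\ge0$ and $\alpha>0$,*

$$2\langle e,h_+\rangle\le\alpha|h_+|^2+\sum_j\frac{\|h_j\|_j^2}{\nu_j}+\frac{\sigma^2}{\alpha}\Big\{\sum_jw_j(\alpha\nu_j)+18H\Big\}. \tag{3.1}$$

The proof is in the appendix. The event does not involve $\tau$, so $\tau$ may depend on the data in what follows.

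LEMMA 3.2. *On $\mathcal A$, every fixed point $f$, with parameters $\lambda_j$ and residual $r$, satisfies*

$$\frac14|f_+-g_+|^2+\frac{\sigma^2}6\sum_jv_j(\lambda_j)\le4|\mu-g_+|^2+3\sum_jp_j(g_j)+2\langle r,g_+\rangle+12\sigma^2H \tag{3.2}$$

*for all $g\in\prod_jV_j$.*

PROOF. Put $h=f-g$, $b_j=\lambda_j(g_j)$ and $E_j=\|f_j\|_j^2/\lambda_j$. By (2.4), $E_j=\langle r,f_j\rangle$. Since $r=e+(\mu-g_+)-h_+$,

$$2|h_+|^2+2\sum_jE_j=2\langle e,h_+\rangle+2\langle\mu-g_+,h_+\rangle+2\langle r,g_+\rangle. \tag{3.3}$$

Apply (3.1) with $\alpha=3/2$ and $\nu_j=\lambda_j+b_j$. The Cauchy–Schwarz inequality gives

$$\|h_j\|_j^2/\nu_j\le E_j+\|g_j\|_j^2/b_j .$$

An eigenvalue $s$ of $S_j(\lambda)$ corresponds to the eigenvalue $\alpha s/\{1+(\alpha-1)s\}$ of $S_j(\alpha\lambda)$. Its contribution to $\alpha^{-1}w_j(\alpha\lambda)$ is therefore at most

$$\frac{s}{1+s/2}+\frac{s^2}6\le s-\frac{s^2}6 .$$

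By concavity, and because $w_j\le2\ell_j$,

$$\alpha^{-1}w_j(\alpha\nu_j)\le d_j(\lambda_j)-v_j(\lambda_j)/6+2\ell_j(b_j).$$

If $\lambda_j>a_j$, then $E_j=\tau^2d_j(\lambda_j)$ by (2.4). Otherwise $d_j(\lambda_j)\le\ell_j(b_j)$. In both cases $\sigma^2d_j(\lambda_j)\le E_j+\tau^2\ell_j(b_j)$. Hence

$$2\langle e,h_+\rangle\le\frac32|h_+|^2+2\sum_jE_j-\frac{\sigma^2}{6}\sum_jv_j(\lambda_j)+3\sum_jp_j(g_j)+12\sigma^2H .$$

Insert this in (3.3), and use $2\langle\mu-g_+,h_+\rangle\le|h_+|^2/4+4|\mu-g_+|^2$. ∎

The roughness of the fit has cancelled in (3.2). It remains to bound the signal left in the residual, and here we use the fact that each step finds a global maximum of its own likelihood.

LEMMA 3.3. *If $a_j=0$ and $f_j\in T_j(r+f_j)$, then for all $g_j\in V_j$ and $0<t\le1$,*

$$2\langle r,g_j\rangle\le t|f_j-g_j|^2+p_j(tg_j)/t. \tag{3.4}$$

PROOF. Drop the subscript. Put $\lambda=\lambda(f)$, $b=\lambda(tg)$ and $E=\|f\|^2/\lambda$, so that $E=\langle r,f\rangle=\tau^2d(\lambda)$. Let $h=(1-t)f+tg$ and $\nu=(1-t)\lambda+b$. The Cauchy–Schwarz inequality and the concavity of $\ell$ give

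$$\|h\|^2/\nu\le(1-t)E+\|tg\|^2/b,\qquad \ell(\nu)\le\ell(\lambda)-td(\lambda)+\ell(b).$$

Thus $p(h)\le p(f)-2tE+p(tg)$. By Lemma 2.1(i),

$$|r|^2+p(f)\le|r-t(g-f)|^2+p(f)-2t\langle r,f\rangle+p(tg),$$

which rearranges to (3.4). ∎

Define the *concurvity constant*

$$\gamma=\min\Big\{|h_+|^2:\ h_j\in V_j,\ \sum_j|h_j|^2=1\Big\}\in[0,1].$$

This is the variance of the smallest additive principal component of Donnell, Buja and Stuetzle (1994). It equals one for orthogonal components and zero under exact concurvity.

THEOREM 3.1. *Suppose that Assumption 3.1 holds, all $a_j=0$, and $\gamma>0$. With probability at least $1-\delta$, every fixed point satisfies*

$$|f_+-\mu|^2\le C\inf_g\Big\{|g_+-\mu|^2+\sum_j\frac{p_j(\gamma g_j)}{\gamma}\Big\}+C\sigma^2H, \tag{3.5}$$

*where $C$ is an absolute constant.*

PROOF. Use (3.4) in (3.2) with $t=\gamma/8$. Then $t\sum_j|f_j-g_j|^2\le|f_+-g_+|^2/8$, which is absorbed on the left. Clearly $p_j(tg_j)/t\le8p_j(\gamma g_j)/\gamma$. Also

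$$p_j(\gamma g_j)/\gamma=\min_\lambda\{\|g_j\|_j^2/\lambda+\tau^2\ell_j(\gamma\lambda)/\gamma\}\ge p_j(g_j),$$

by concavity of $\ell_j$. The triangle inequality completes the proof. ∎

When $\gamma$ is bounded away from zero, each component in (3.5) is charged only for its own best smoothing parameter, and the bound is additive in the components for any $m$. The theorem applies directly to penalized regression splines with $\gamma>0$. For full smoothing splines with distinct covariate values, each $V_j$ is all of $V$, so $\gamma=0$ when $m\ge2$. However, only concurvity among moderately smooth functions matters, as the next result shows.

THEOREM 3.2. *In (1.1), let $m$ be fixed and let the design points be independent, with a common density bounded above and away from zero on $[0,1]^m$. Let the errors be independent $\mathcal N(0,\sigma^2)$, independent of the design. Suppose that the true components are Hölder of order $\beta\in(0,2]$, and let $\mu_j$ be the projection on $V$ of the $j$th of them. Use cubic smoothing splines with $a_j=0$, and suppose that $\sigma\le\tau\le\bar\tau$ with probability tending to one, for a constant $\bar\tau$. Then, with probability tending to one, every fixed point satisfies*

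$$n^{-1}\sum_j|f_j-\mu_j|^2\le Cn^{-2\beta/(2\beta+1)},$$

*where $C$ does not depend on $n$.*

The proof is in the appendix. This is the minimax rate (Stone, 1985), and the algorithm does not use $\beta$. To obtain a suitable $\tau^2$, regress the data on step functions with $\lfloor n/(2m)\rfloor$ equal intervals for each covariate. The residual mean square is consistent for $\sigma^2$, so any fixed multiple greater than one will do.

## 4. Degenerate Case

We now allow $\gamma$ to be small or zero.

THEOREM 4.1. *Under Assumption 3.1, the following hold for any $K_1,\dots,K_m$, with probability at least $1-\delta$ and an absolute constant $C$.*

(i) *Every fixed point satisfies*

$$|f_+-\mu|^2+\sigma^2\sum_jv_j(\lambda_j)\le C\inf_g\Big[|g_+-\mu|^2+\sum_j\big\{\tau\|g_j\|_j\,\ell_j'(a_j)^{1/2}+\tau^2\ell_j(a_j)\big\}\Big]+C\sigma^2H .$$

*When $a_j=0$ the $j$th summand is $\tau\|g_j\|_j(\operatorname{tr}K_j)^{1/2}$.*

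(ii) *Every global minimizer of $Q$ is a fixed point, and satisfies (3.5) with $\gamma$ replaced by one.*

PROOF. By (2.4),

$$\langle r,g_j\rangle\le\|g_j\|_j\langle r,K_jr\rangle^{1/2}\le\tau\|g_j\|_j\,\ell_j'(a_j)^{1/2}.$$

Taking $\lambda=a_j+u$ in (2.3) gives $p_j(g_j)\le\|g_j\|_j^2/u+\tau^2\ell_j(a_j)+\tau^2u\ell_j'(a_j)$. Minimize over $u>0$ and apply (3.2) to obtain (i).

A global minimizer is a fixed point by Lemma 2.1(i). With $h=f-g$, the inequality $Q(f)\le Q(g)$ reads

$$|h_+|^2+\sum_jp_j(f_j)\le2\langle e,h_+\rangle+2\langle\mu-g_+,h_+\rangle+\sum_jp_j(g_j).$$

Apply (3.1) with $\alpha=3/4$ and $\nu_j=\lambda_j(f_j)+\lambda_j(g_j)$. An eigenvalue $s$ of $S_j(\nu_j)$ now contributes at most $s+s^2/3+4s^2/27\le-\log(1-s)$ to $\alpha^{-1}w_j(\alpha\nu_j)$. Thus $\alpha^{-1}w_j(\alpha\nu_j)\le\ell_j(\nu_j)$, and by subadditivity

$$2\langle e,h_+\rangle\le\tfrac34|h_+|^2+\sum_j\{p_j(f_j)+p_j(g_j)\}+24\sigma^2H .$$

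Combining the last two displays proves (ii). ∎

So there is always a fixed point that pays nothing for concurvity. The next theorem shows that the algorithm need not find it, and that the dependence on $\gamma$ in our bounds is correct. Put

$$\rho_n(\gamma)=\min\{n^{-1/2},\ \gamma^{-3/5}n^{-4/5}\},\qquad\rho_n(0)=n^{-1/2}.$$

THEOREM 4.2. *Consider Example 2.1 under Assumption 3.1, with $\sigma=\tau=1$ and with true components satisfying $\int(g_j'')^2\le1$. There are absolute constants $c$, $C$ and $n_0$ for which the following hold.*

(i) *Let all $a_j=0$. On every design, with probability at least $1-1/n$, every fixed point has $n^{-1}|f_+-\mu|^2\le Cm\rho_n(\gamma)$.*

(ii) *Let $m=2$, $a_1=a_2=0$, $n\ge n_0$ and $\gamma_0\in[0,1]$. There are a design with between $n/2$ and $n$ points and with $\gamma\ge\gamma_0$, and true components as above, with the following property. With probability at least $c$, the smoothing spline algorithm started at zero remains at zero, and $n^{-1}|f_+-\mu|^2\ge c\rho_n(\gamma_0)$.*

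(iii) *Let all $a_j=n^{-1/5}$. On every design, with probability at least $1-1/n$, every fixed point has $n^{-1}|f_+-\mu|^2\le Cmn^{-4/5}$.*

PROOF. Take $\delta=1/n$, so that $H\le Cmn^{1/5}$, and let $g$ consist of the projected true components. When $a_j=0$, (2.1) gives

$$p_j(\gamma g_j)\le\min_\lambda\{\gamma^2/\lambda+C(n\lambda)^{1/4}\}\le C(n\gamma^2)^{1/5}$$

and $\operatorname{tr}K_j\le Cn$. Part (i) follows from Theorems 3.1 and 4.1. When $a_j=n^{-1/5}$ we have $\ell_j(a_j)\le Cn^{1/5}$ and $\ell_j'(a_j)\le\ell_j(a_j)/a_j\le Cn^{2/5}$, so Theorem 4.1 gives (iii). Part (ii) is proved in the appendix. ∎

In (ii) the two true components nearly cancel. Their sum is much larger than the attainable error, but neither covariate alone shows enough of it for its smoother to respond. The lower limits in (iii) keep every component active, and by Theorem 2.1 they do not disturb convergence.

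## Appendix: Proofs

EIGENVALUE BOUNDS FOR SPLINES. Given $k\ge1$, place knots at the multiples of $1/k$ and at every $\lceil n/k\rceil$th ordered value of covariate $j$. There are at most $2k+1$ knots. Each open interval between knots has length at most $1/k$ and contains at most $n/k$ design points.

On an interval $I$, the squared error of linear interpolation is at most $|I|^3\int_I(g'')^2$. The ellipsoid $\|h\|_j\le1$ is therefore within $n^{1/2}k^{-2}$ of a subspace of dimension at most $2k+1$, so $\kappa_{j,2k+2}\le nk^{-4}$. Interpolation at $0$ and $1$ gives $\kappa_{j1}\le n$, because linear functions are projected out. This proves the first bound in (2.1). The other two follow by summation and comparison with an integral.

For a lower bound, suppose that $p$ linear constraints suffice to make a function of covariate $j$ orthogonal to $N$. Suppose also that there are $i+p$ nonoverlapping intervals of length at least $c/i$, each with at least $cn/i$ design points in its closed middle half. On each interval put a rescaled copy of a fixed smooth bump that equals one on the middle half. Each bump has sum of squares at least $cn/i$ and roughness at most $Ci^3$. Their span yields an $i$-dimensional subspace of $V_j$ on which $|h|^2\ge cni^{-4}\|h\|_j^2$. Hence

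$$\kappa_{ji}\ge cni^{-4}. \tag{A.1}$$

PROOF OF THEOREM 2.1(iii). Let $f^*$ be the limit and $r^*$ its residual. By (2.4) and the exclusion of the quadrics, $\langle r^*,K_jr^*\rangle<\tau^2\ell_j'(a_j)$ for all $j$. If the limiting parameter is $a_j$, equality in (2.4) fails near the limit, so $\lambda_j=a_j$ from some step on. If also $a_j=0$, the component is eventually zero and we omit it.

For each other $j$, the functions $\lambda_j(h)$ and $p_j(h)$ are smooth near $f_j^*$, and $\frac12\nabla p_j(h)=K_j^{-1}h/\lambda_j(h)$. This map is the local inverse of the restriction to $V_j$ of the relevant branch $\Phi_j$. Put $A_j=\frac12\nabla^2p_j(f_j^*)$ and let $P_j$ be the projection on $V_j$. Then $D\Phi_j(r^*)=A_j^{-1}P_j$.

Suppose that $(I+A_j)h=0$ for some nonzero $h\in V_j$. Then $h+D\Phi_j(r^*)h=0$, so $r^*+f_j^*\in Z_j$. Taking all $r_i=r^*$ and $h_i=h_i^*=f_i^*$ in the definition of $R_j$ gives $y\in R_j(Z_j)$, which was excluded. Since $f_j^*$ is a block minimizer, $I+A_j$ is therefore positive definite.

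Next suppose that $h\ne0$ is a null vector of the Hessian of $Q$, so that $P_jh_++A_jh_j=0$ for each $j$. Then $u=-h_+$ satisfies $D\Phi_j(r^*)u=h_j$. Hence $u\ne0$ and $u+\sum_jD\Phi_j(r^*)u=0$. This makes $y$ a critical value of (2.6), which was also excluded. So the Hessian is nonsingular.

Let $f^{(k)}$ be the state after $k$ cycles. For large $k$, local strong convexity in each block gives

$$Q(f^{(k)})-Q(f^{(k+1)})\ge c|f^{(k+1)}-f^{(k)}|^2 .$$

Each block gradient vanishes just after its update, so $|\nabla Q(f^{(k+1)})|\le C|f^{(k+1)}-f^{(k)}|$. Nonsingularity gives $|Q(f)-Q(f^*)|\le C|\nabla Q(f)|^2$ near $f^*$. Therefore

$$0\le Q(f^{(k+1)})-Q(f^*)\le C\{Q(f^{(k)})-Q(f^{(k+1)})\}.$$

It follows that $Q(f^{(k)})-Q(f^*)$ decreases geometrically, and the step lengths and their tail sums have geometric bounds. ∎

CONSTRUCTION FOR EXAMPLE 2.3. For $z\in\mathbb R^2$ put

$$\psi(z)=z_1^2+z_2^2+z_2^{-2}-4,\qquad B(z)=(z_1,\ z_2-z_2^{-1}).$$

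At $z^0=(\sqrt{2/3},\sqrt3)$ we have $\psi=0$, and $B(z^0)$ and $\nabla\psi(z^0)$ are linearly independent. Choose $u\in\mathbb R^2$ with $\langle u,B(z^0)\rangle=1$ and $\langle u,\nabla\psi(z^0)\rangle=-1$.

For small $\epsilon>0$, let $w$ be a unit vector in $\mathbb R^3$ whose first two coordinates are $\epsilon u$. Let $y^0\perp w$ have first two coordinates $z^0-\epsilon^2u/2$. Take $K_1=\operatorname{diag}(\kappa,1,0)$ and let $K_2$ be the projection on $w$. We claim that, for large $\kappa$ and $T$, there is no fixed point for $y$ near $y^0+Tw$.

Otherwise there are fixed points along a sequence with $\kappa,T\to\infty$ and $y-Tw\to y^0$. Put $\zeta=\langle w,y-f_1\rangle$. The step for component 2 gives $\langle r,w\rangle=\zeta$ if $|\zeta|\le1$, and $\langle r,w\rangle=1/\zeta$ otherwise. Regard $f_1$ as a vector in $\mathbb R^2$, and let $z$ be the first two coordinates of $r+f_1$. Then

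$$z=z^0-\epsilon^2u/2+\epsilon^2\langle u,f_1\rangle u+\epsilon\langle r,w\rangle u+o(1).$$

Because $|f_1|\le|z|$, both are bounded, uniformly for small $\epsilon$. Thus $\zeta\to\infty$, and any limit point satisfies

$$z=z^0+\epsilon^2(\langle u,f_1\rangle-\tfrac12)u. \tag{A.2}$$

In the limit $f_1=(s_1z_1,s_2z_2)$, where $(s_1,s_2)$ minimizes $\sum_i\{(1-s_i)^2z_i^2+2s_i\}$ over $([0,1]\times\{0\})\cup(\{1\}\times[0,1])$. For $z$ near $z^0$, the minima on the two segments are $z_1^2+z_2^2$ and $4-z_2^{-2}$. So either $f_1=0$ and $\psi(z)\le0$, or $f_1=B(z)$ and $\psi(z)\ge0$.

By (A.2), $\psi(z)=\epsilon^2/2+O(\epsilon^4)$ in the first case and $\psi(z)=-\epsilon^2/2+O(\epsilon^4)$ in the second. Both are contradictions, which proves the claim. The criterion is continuous and $[0,\infty]$ is compact, so the limit of a convergent iteration would be a fixed point. ∎

PROOF OF LEMMA 3.1. Put $K(\lambda)=\sum_j\lambda_jK_j$ and $S(\lambda)=I-\{I+K(\lambda)\}^{-1}$. Since $\{I+uK(\lambda)\}^{-1}\le(I+u\lambda_jK_j)^{-1}$ for $u\ge0$,

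$$-\log\det\{I-S(\lambda)/9\}=\int_{8/9}^1\operatorname{tr}\big[K(\lambda)\{I+uK(\lambda)\}^{-1}\big]\,du\le\frac19\sum_jw_j(\lambda_j).$$

Hence

$$\mathrm E\exp\{\langle e,S(\lambda)e\rangle/(18\sigma^2)\}\le\exp\Big\{\sum_jw_j(\lambda_j)/18\Big\}. \tag{A.3}$$

The operator $S(\lambda)$ increases in each $\lambda_j$, so (A.3) extends to infinite values by monotone convergence.

We have $w_j(\infty)<2n$. For each $j$ form a grid from $\infty$ and the points where $w_j$ is a positive even integer. It has at most $n$ points, and rounding up to it increases $w_j$ by at most 2. Markov's inequality and a union bound over the product grid show that, with probability at least $1-\delta$,

$$\langle e,S(\lambda)e\rangle\le\sigma^2\Big\{\sum_jw_j(\lambda_j)+18H\Big\}\quad\text{for all }\lambda .$$

Finally, the maximum over $h$ of $2\langle e,h_+\rangle-\alpha|h_+|^2-\sum_j\|h_j\|_j^2/\nu_j$ is $\alpha^{-1}\langle e,S(\alpha\nu)e\rangle$. ∎

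PROOF OF THEOREM 3.2. Put $k=\lfloor n/\log^2n\rfloor$ and $\delta=1/n$. All the assertions below hold with probability tending to one.

We use the matrix Chernoff inequality (Tropp, 2012) in the following form. Suppose that $\sup u^2\le B\,\mathrm Eu^2$ on a $D$-dimensional space of functions. Then, with probability at least $1-2D\exp(-cn/B)$, the empirical mean of $u^2$ is within a factor of two of $\mathrm Eu^2$ throughout that space.

Apply this to sums $u=\sum_ju_j(x_j)$, where each $u_j$ is continuous and piecewise linear on $k$ equal intervals. Normalize so that $\int u_j=0$ for $j\ge2$. The density bounds make $\mathrm Eu^2$ comparable with $\sum_j\int u_j^2$, so we may take $B,D\le Ck$. Thus $\sum_j|u_j|^2\le C|\sum_ju_j|^2$ for the vectors of values.

The same inequality holds after projection on $V$. Indeed, projecting the sum subtracts a linear function from each $u_j$, and the projection of $u_j$ is no longer than $u_j$ minus any linear function.

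By the binomial Chernoff bound, each of the $k$ intervals contains at most $Cn/k$ values of each covariate. Linear interpolation of $g$ therefore has sum of squared errors at most $Cnk^{-4}\int(g'')^2$. Consequently

$$\sum_j|h_j|^2\le C|h_+|^2+Cnk^{-4}\sum_j\|h_j\|_j^2\qquad(h_j\in V_j). \tag{A.4}$$

The binomial bound and a union bound also verify the condition for (A.1), with $p=m+1$ and equal intervals, for all $i\le k$. Hence

$$v_j(\lambda)\ge c\min\{k,\lfloor(n\lambda)^{1/4}\rfloor\}. \tag{A.5}$$

For $L\ge1$, extend the true components to the line and convolve them with a smooth symmetric kernel of width $1/L$. This gives $g_j\in V_j$ with

$$|g_j-\mu_j|^2\le CnL^{-2\beta},\qquad\|g_j\|_j^2\le CL^{4-2\beta}. \tag{A.6}$$

First take $L=n^{1/(4+2\beta)}$. Theorem 4.1(i) shows that $v_j(\lambda_j)\le Cn^{2/(2+\beta)}=o(k)$ at every fixed point. By (A.5), $(n\lambda_j)^{1/4}\le Cn^{2/(2+\beta)}$. Since $\|f_j\|_j^2=\tau^2\lambda_jd_j(\lambda_j)$, (2.1) gives

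$$nk^{-4}\|f_j\|_j^2\le Cn^{(2-4\beta)/(2+\beta)}\log^8n=o(n^{1/(2\beta+1)}).$$

Now take $L=n^{1/(2\beta+1)}$ in (A.6). Each of $|g_j-\mu_j|^2$, $p_j(g_j)$ and $nk^{-4}\|g_j\|_j^2$ is at most $CL$. By (A.4),

$$\sum_j|f_j-g_j|^2\le C|f_+-g_+|^2+CL. \tag{A.7}$$

Insert (3.4) and (A.7) in (3.2), with $t$ a sufficiently small constant. This gives $|f_+-g_+|^2\le CL$, and the theorem follows from (A.6) and (A.7). ∎

PROOF OF THEOREM 4.2(ii). We may assume that $\gamma_0\ge n^{-1/2}$, since $\rho_n$ is constant below this value. Put

$$D=\lceil(\gamma_0^2n)^{1/5}\rceil,\qquad q=D+2,\qquad u=\lfloor n/q^2\rfloor,\qquad w=\lceil\gamma_0u\rceil .$$

Each covariate takes the $q$ values $(l-\frac12)/q$. Put $w$ observations at every pair of values, and a further $q(u-w)$ at every pair of equal values. For large $n$ the total $q^2u$ lies in $[n/2,n]$, and $w/u\in[\gamma_0,2\gamma_0]$.

Let $\xi,\eta\in\mathbb R^q$ be functions of the levels, with $\xi$ summing to zero. Then

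$$\sum_i\xi(x_{ij})\eta(x_{ij})=qu\langle\xi,\eta\rangle,\qquad\sum_i\xi(x_{i1})\eta(x_{i2})=(1-w/u)\,qu\langle\xi,\eta\rangle. \tag{A.8}$$

It follows that $V_j$ consists of the vectors $\{\xi(x_{ij})\}_i$ with $\xi$ orthogonal to the constant and linear functions. Thus $\dim V_j=D$ and $\gamma=w/u$. The operators $K_1$ and $K_2$ have the same nonzero eigenvalues $\kappa_1\ge\dots\ge\kappa_D$, with the same level vectors as eigenvectors. The bound (A.1) holds for all $i\le D$, with $p=2$ and intervals of $\lfloor q/(i+2)\rfloor$ levels each.

Write $s_i=\lambda\kappa_i/(1+\lambda\kappa_i)$ and drop the subscript $j$ from $d$, $v$ and $\ell$. If $n\lambda\le1$, then $d\le Cn\lambda\le Cs_1$. If $n\lambda>1$, then $d\le C\min\{D,(n\lambda)^{1/4}\}\le Cv$. So $\epsilon d\le(v+s_1)/2$ for an absolute constant $\epsilon\in(0,1)$, and

$$\ell(\lambda)\ge d+v/2\ge(1+\epsilon)\sum_is_i-s_1/2. \tag{A.9}$$

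Let $\xi$ be the level vector belonging to $\kappa_D$. Put $h_j=\{\xi(x_{ij})\}_i$, scaled so that $|h_j|^2=c_1D/\gamma^2$. For small $c_1$,

$$\|h_j\|_j^2=|h_j|^2/\kappa_D\le Cc_1D^5/(\gamma^2n)\le1 .$$

Take as true components the natural splines interpolating $\xi$ and $-\xi$, so that $\mu=h_1-h_2$. By (A.8),

$$|\mu|^2=2c_1D/\gamma\ge cn\rho_n(\gamma_0).$$

On the other hand, the projection of $\mu$ on $V_j$ is $\pm\gamma h_j$. It lies along the last eigenvector and has squared length $c_1D$.

Let $e_{ji}$ and $y_{ji}$ be the coordinates of $e$ and $y$ in the eigenbasis of $K_j$. Define the events

$$\mathcal B_j=\Big\{\sum_{i\le l}e_{ji}^2\le(1+\epsilon/2)l-\tfrac12\ \text{ for }l=1,\dots,D\Big\}.$$

Their probabilities are at least an absolute constant $c_2>0$. To see this, note that by the strong law a random walk with increments $\chi_1^2-1-\epsilon/2$ stays below some fixed $b$ for all time with probability at least one half. It suffices that the first $\lceil2b\rceil+1$ squares are each at most $\frac12$, and that the subsequent walk stays below $b$.

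The Gaussian correlation inequality (Royen, 2014) states that $\mathrm P(\mathcal B_1\cap\mathcal B_2)\ge\mathrm P(\mathcal B_1)\mathrm P(\mathcal B_2)$ for closed symmetric convex sets under a centred Gaussian law. Our events are such sets, so both occur with probability at least $c_2^2$.

On $\mathcal B_1\cap\mathcal B_2$, and for $c_1$ small enough in terms of $\epsilon$,

$$\sum_{i\le l}y_{ji}^2<(1+\epsilon)l-\tfrac12\qquad(l\le D,\ j=1,2).$$

Indeed, the signal enters only when $l=D$, where it adds at most $\{c_1+2(2c_1)^{1/2}\}D$. The $s_i$ are nonincreasing, so summation by parts and (A.9) give $\sum_is_iy_{ji}^2<\ell(\lambda)$ for every $\lambda>0$. This says that $M_j(\lambda;y)>M_j(0;y)$. Hence $T_1(y)=T_2(y)=\{0\}$, the iteration remains at zero, and its squared error is $|\mu|^2$. ∎
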